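\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lhat}{\widehat{\lambda}}

\title{A Short Proof of the Anderson--Gu--Melgaard Bound\\ for Unweighted Spectral Graph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an undirected graph with $m$ positively weighted edges and a Laplacian of rank $n$, and let $n<\ell<m$. A theorem of Anderson, Gu, and Melgaard states that their greedy algorithm selects $\ell$ edges which, with their original weights, form a graph $H$ satisfying
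\[
\frac1\kappa L_G\preceq L_H\preceq L_G
\]
for an explicit $\kappa=\kappa(n,\ell,m)$. We obtain such a graph by an extremal argument: maximize a shifted determinant over all sets of $\ell$ edges, and test the maximizer against one exchange. There is no induction and no estimate for a moving barrier. The argument gives a smaller $\kappa$, known from work on real-rooted polynomials, and a deterministic algorithm that makes polynomially many exchanges. The scalar inequality that ends it, together with two uses of Chebyshev's sum inequality, also gives a short proof of the theorem for the original greedy algorithm, with its original parameter and its stated constant.
\end{abstract}

\section{Introduction}

A spectral sparsifier of a graph has the same vertices, fewer edges, and a comparable Laplacian quadratic form \cite{ST}. Most constructions make up for the discarded edges by changing the weights of the remaining ones. When the edges are physical links this may be impossible, and one can decide only which edges to keep.

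Batson, Spielman, and Srivastava \cite{BSS} constructed reweighted sparsifiers of linear size by the barrier method, and Avron and Boutsidis \cite{AB} studied selection without weights. Anderson, Gu, and Melgaard \cite{AGM} then introduced the Unweighted Column Selection (UCS) algorithm, whose guarantee is the subject of this paper. Stronger bounds, for other selection rules, follow from the work of Ravichandran \cite{Rav} on principal submatrices and of Xie and Xu \cite{XX} on interlacing families. Kozyrev and Osinsky \cite{KO} recently analyzed another barrier algorithm. The proofs in \cite{AGM,KO,Rav,XX} all move a barrier $\ell$ times, and their central estimate shows that each move can be paid for.

We show that the bound can be reached without this process. For a set that maximizes a suitable determinant, it follows from one comparison between a selected edge and an unselected edge. Because the theorem of \cite{AGM} is stated for the output of UCS, we also prove it in exactly that form. We first fix the setting.

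Let $G=(V,E,w)$ be an undirected graph without loops, with positive weights and with edge set $E=\{1,\dots,m\}$. Its Laplacian is $L_G=B^TWB$, where $B$ is a signed edge-vertex incidence matrix and $W$ is the diagonal matrix of weights. The rank $n$ of $L_G$ is $|V|$ minus the number of connected components. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

\begin{definition}
For $S\subseteq E$, the \textbf{unweighted sparsification} $H_S$ is the graph on $V$ consisting of the edges of $S$ with their weights from $G$. A graph $H$ is a \textbf{$\kappa$-approximation} of $G$ if $\kappa^{-1}L_G\preceq L_H\preceq L_G$.
\end{definition}

As in \cite{AGM}, take a thin singular value decomposition
\begin{equation}\label{eq:svd}
W^{1/2}B=U^T\Sigma Z,\qquad U=(u_1\ \cdots\ u_m)\in\mathbb R^{n\times m},
\end{equation}
and put $A_S=\sum_{i\in S}u_iu_i^T$. Each $u_i$ is nonzero and $A_E=I$. The task is to choose $\ell$ columns for which $\lmin(A_S)$ is large.

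Section 2 describes the two selection rules and states their guarantees. Section 3 proves them; the extremal proof consists of Lemmas \ref{lem:scalar} and \ref{lem:swap}. Section 4 compares the proofs and bounds with earlier ones, Section 5 discusses the origins of the exchange argument, and Section 6 concludes.

\section{The Column Selection Algorithms}

Fix integers $n<\ell<m$ and a parameter $T>0$. For $S\subseteq E$ define
\begin{equation}\label{eq:psi}
\Psi(S)=\max_{\lambda<\lmin(A_S)}\bigl[\,T\lambda+\log\det(A_S-\lambda I)\,\bigr].
\end{equation}
The bracket has derivative $T-\tr(A_S-\lambda I)^{-1}$, and the trace increases from $0$ to $\infty$ on this interval. Hence the maximum is attained at the unique $\lambda_S<\lmin(A_S)$ with
\begin{equation}\label{eq:level}
\tr(A_S-\lambda_SI)^{-1}=T,\qquad\text{and in particular}\qquad \lmin(A_S)\ge\lambda_S+\frac1T.
\end{equation}
Call $p_i=u_i^T(A_S-\lambda_SI)^{-1}u_i\ge0$ the \emph{score} of column $i$. The scores of all the columns sum to $T$, and those in $S$ sum to $\tr[(A_S-\lambda_SI)^{-1}A_S]$. Thus
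\begin{equation}\label{eq:PQ}
P_S:=\sum_{i\in S}p_i=n+T\lambda_S,\qquad Q_S:=\sum_{i\notin S}p_i=T-P_S.
\end{equation}

Both algorithms take their constants from one family. For real $k>0$ let
\begin{equation}\label{eq:par}
\alpha=\sqrt{n(k+\ell-n)},\quad \beta=\sqrt{\ell k},\quad c=\frac{\alpha+\beta}{\ell-n},\quad
T_k=\alpha c+\frac\alpha c,\quad \kappa_k=1+c^2.
\end{equation}
Since $\beta^2-\alpha^2=(\ell-n)(k-n)$, these satisfy
\begin{equation}\label{eq:id}
\frac{T_k}{\kappa_k}=\frac\alpha c,\qquad \frac\alpha c+\frac\beta c=\ell-n,\qquad \beta c-\alpha c=k-n.
\end{equation}

\medskip
\noindent\textsc{Algorithm: Column Exchange.} Take $k=m-\ell$ and $T=T_k$, and start from any set $S$ of $\ell$ columns. While $\lmin(A_S)\le1/\kappa_k$, replace a column of lowest score in $S$ by a column of highest score outside $S$. Return $H_S$.

\medskip
\noindent\textsc{Algorithm: Unweighted Column Selection \cite{AGM}.} Take $k=m-\frac{\ell-1}2$ and $T=T_k$, and start from $S=\varnothing$. For $t=0,\dots,\ell-1$ perform the following steps, and then return $H_S$.
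\begin{itemize}
\item Compute $\lambda=\lambda_S$ and the eigenvalues $\theta_1,\dots,\theta_n$ of $A_S$.
\item With $\mu_j=1-\theta_j$, $a_j=1/(\theta_j-\lambda)$ and $b_j=1/(\theta_j-\lhat)$, find $\lhat\in(\lambda,\lmin(A_S))$ satisfying
\begin{equation}\label{eq:step}
(\lhat-\lambda)\Bigl(m-t+\sum_j\mu_ja_j\Bigr)=\frac{\sum_j\mu_ja_jb_j}{\sum_ja_jb_j}.
\end{equation}
\item Add to $S$ any $i\notin S$ for which
\begin{equation}\label{eq:test}
\tr(A_S+u_iu_i^T-\lhat I)^{-1}\le T.
\end{equation}
\end{itemize}

The parameter of UCS is written in \cite{AGM} as $\widehat T^*(1+F(\widehat T^*))$, where, in our notation,
\[
\widehat T^*=\frac{\alpha^2+\alpha\beta}{\ell-n}=\alpha c,\qquad xF(x)=\ell-n-\frac{\ell k}{k+x-n}.
\]
By \eqref{eq:id}, $\widehat T^*F(\widehat T^*)=\ell-n-\beta/c=\alpha/c$, so that parameter is exactly $T_k$. The constant stated in \cite{AGM} is
\begin{equation}\label{eq:kappa}
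\kappa=1+\frac{\Bigl(\sqrt{n\bigl(m+\frac{\ell+1}2-n\bigr)}+\sqrt{\ell\bigl(m-\frac{\ell+1}2\bigr)}\Bigr)^2}{(\ell-n)^2}.
\end{equation}

\begin{theorem}\label{thm:ex}
Let $n<\ell<m$ and $T=T_{m-\ell}$. If $S$ maximizes $\Psi$ among the sets of $\ell$ edges, then $H_S$ is a $\kappa_{m-\ell}$-approximation of $G$, where
\begin{equation}\label{eq:better}
\kappa_{m-\ell}=1+\frac{\bigl(\sqrt{n(m-n)}+\sqrt{\ell(m-\ell)}\bigr)^2}{(\ell-n)^2}<\kappa.
\end{equation}
Column Exchange returns a $\kappa_{m-\ell}$-approximation after at most $1+\ell^2+2\ell n\log m$ exchanges.
\end{theorem}

\begin{theorem}[stated in {\cite[Theorem 2.1]{AGM}}]\label{thm:ucs}
Let $n<\ell<m$. Every step of UCS can be carried out, and for every choice of indices satisfying \eqref{eq:test}, the output is a $\kappa$-approximation of $G$, with $\kappa$ given by \eqref{eq:kappa}.
\end{theorem}

If, as in \cite{AGM}, an eigenvalue problem and its associated scalar equations are charged $O(n^3)$ operations, then an iteration of either algorithm costs $O(n^2m)$. Thus UCS selects its columns in $O(\ell n^2m)$ operations. Our operation bound for Column Exchange is polynomial but larger.

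\section{Correctness and Performance of the Algorithms}

Section \ref{sec:scalar} records the scalar inequality used for both theorems. Sections \ref{sec:swap} and \ref{sec:ucs}, which are independent of each other, bound $\lmin(A_S)$ for the two rules. Section \ref{sec:graph} returns to graphs.

\subsection{A Scalar Inequality}\label{sec:scalar}

\begin{lemma}\label{lem:scalar}
Let $k>0$, $T=T_k$ and $\lambda<1/\kappa_k$. Put $P=n+T\lambda$, $Q=T-P$ and $\eta=T(1/\kappa_k-\lambda)>0$. Then $P<\ell$ and
\[
\Bigl(1-\frac P\ell\Bigr)\Bigl(1+\frac Qk\Bigr)>1+\frac\eta{\ell-n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:id}, $T\lambda=\alpha/c-\eta$, so $\ell-P=\beta/c+\eta$ and $k+Q=\beta c+\eta$. As $\ell k=\beta^2$, the product equals $\bigl(1+\frac{\eta}{\beta/c}\bigr)\bigl(1+\frac{\eta}{\beta c}\bigr)$. Finally, $\beta/c<\ell-n$.
\end{proof}

\subsection{Lower Bound on $\lmin(A_S)$ from One Exchange}\label{sec:swap}

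In this subsection $k=m-\ell$ is the number of unselected columns, and $T=T_k$.

\begin{lemma}\label{lem:swap}
Suppose that $|S|=\ell$ and $\eta=T(1/\kappa_k-\lambda_S)>0$. Form $S'$ by exchanging a column $i\in S$ of lowest score for a column $j\notin S$ of highest score. Then
\[
\Psi(S')>\Psi(S)+\log\Bigl(1+\frac\eta{\ell-n}\Bigr).
\]
Consequently, every set of size $\ell$ that maximizes $\Psi$ has $\lmin(A_S)>\lambda_S\ge1/\kappa_k$.
\end{lemma}

\begin{proof}
Let $M=A_S-\lambda_SI$. By \eqref{eq:PQ} and Lemma \ref{lem:scalar}, $p_i\le P_S/\ell<1$ and $p_j\ge Q_S/k$. Since $p_i<1$, the matrix $M-u_iu_i^T$ is positive definite, with determinant $(1-p_i)\det M$. Its inverse is $\succeq M^{-1}$, so adding $u_ju_j^T$ multiplies the determinant by at least $1+p_j$. Hence $A_{S'}-\lambda_SI$ is positive definite, and
\[
\frac{\det(A_{S'}-\lambda_SI)}{\det(A_S-\lambda_SI)}\ge(1-p_i)(1+p_j)
\ge\Bigl(1-\frac{P_S}\ell\Bigr)\Bigl(1+\frac{Q_S}k\Bigr)>1+\frac\eta{\ell-n}.
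\]
Now take $\lambda=\lambda_S$ in the definition of $\Psi(S')$.
\end{proof}

This proves that a good set of columns exists. The same inequality bounds the work needed to find one.

\begin{corollary}\label{cor:count}
Column Exchange stops after at most $1+\ell^2+2\ell n\log m$ exchanges.
\end{corollary}

\begin{proof}
We have $T>\alpha^2/(\ell-n)>n$. Also $\alpha,\beta\le m/2$, so $T\le m^2/2+m\le m^2$. Let $S$ be a set at which an exchange is made. Then $\eta\ge1$ by \eqref{eq:level}, so the exchange raises $\Psi$ by more than $\log(1+\frac1{\ell-n})\ge1/\ell$. Taking $\lambda=-n/T$ in \eqref{eq:psi} for the lower bound, and using $A_S\preceq I$ for the upper bound, we get
\[
-n-n\log\frac Tn\le\Psi(S)\le T\lambda_S+n\log(1-\lambda_S)\le(T-n)\lambda_S<\frac T{\kappa_k}<\ell-n.
\]
All these values of $\Psi$ therefore lie in an interval of length at most $\ell+2n\log m$.
\end{proof}

\subsection{Lower Bound on $\lmin(A_S)$ for UCS}\label{sec:ucs}

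Now $k=m-\frac{\ell-1}2$ is the average number of unselected columns over the $\ell$ steps, and $T=T_k$. We use Chebyshev's sum inequality: for weights $\omega_j\ge0$ and similarly ordered sequences $x_j,y_j$,
\begin{equation}\label{eq:cheb}
\Bigl(\sum\omega_j\Bigr)\Bigl(\sum\omega_jx_jy_j\Bigr)\ge\Bigl(\sum\omega_jx_j\Bigr)\Bigl(\sum\omega_jy_j\Bigr).
\end{equation}
It is the expansion of $\sum_{i,j}\omega_i\omega_j(x_i-x_j)(y_i-y_j)\ge0$.

\begin{lemma}\label{lem:step}
At step $t$ of UCS, equation \eqref{eq:step} has a unique solution in $(\lambda,\lmin(A_S))$, and some $i\notin S$ satisfies \eqref{eq:test}. For every such $i$,
\[
P_{S\cup\{i\}}-P_S\ge\frac{Q_S}{m-t+Q_S}.
\]
\end{lemma}

\begin{proof}
The $\mu_j$ are the eigenvalues of $I-A_S=\sum_{i\notin S}u_iu_i^T$. So they are nonnegative and not all zero, and $Q_S=\sum\mu_ja_j$. Put $h=m-t+Q_S$ and $\delta=\lhat-\lambda$, and note that $b_j-a_j=\delta a_jb_j$.

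\emph{The root.} Equation \eqref{eq:step} says that $\sum a_j^2(\delta h-\mu_j)/(1-\delta a_j)=0$. This sum is negative at $\delta=0$. Because $h>\mu_ja_j$, each term is strictly increasing in $\delta$, and the sum tends to $+\infty$ as $\delta\uparrow1/\max_ja_j=\lmin(A_S)-\lambda$.

\emph{The index.} Let $R=(A_S-\lhat I)^{-1}$. By the Sherman--Morrison formula, adding $u_iu_i^T$ to $A_S$ lowers $\tr R$ by $u_i^TR^2u_i/(1+u_i^TRu_i)$. Summing numerators and denominators over $i\notin S$ shows that some $i$ lowers it by at least
\[
\frac{\sum\mu_jb_j^2}{m-t+\sum\mu_jb_j}\ \ge\ \frac{\sum\mu_ja_jb_j}{m-t+\sum\mu_ja_j}
\ \overset{\eqref{eq:step}}=\ \delta\sum a_jb_j\ =\ \tr R-T,
\]
which gives \eqref{eq:test}. To check the inequality, cross-multiply. The terms containing $m-t$ compare because $b_j\ge a_j$. The other terms compare by \eqref{eq:cheb} with $\omega_j=\mu_ja_j$, $x_j=b_j$ and $y_j=b_j/a_j=1+\delta b_j$.

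\emph{The gain.} Substitute $\mu_ja_j=(1-\lambda)a_j-1$ in the right side of \eqref{eq:step}, and apply \eqref{eq:cheb} to $a_j,b_j$ with unit weights:
\[
\delta h=1-\lambda-\frac{\sum b_j}{\sum a_jb_j}\ge1-\lambda-\frac nT=\frac{Q_S}T.
\]
Condition \eqref{eq:test} means that $\lambda_{S\cup\{i\}}\ge\lhat$. Hence $P_{S\cup\{i\}}-P_S\ge T\delta\ge Q_S/h$.
\end{proof}

\begin{lemma}\label{lem:ucs}
The final set $S$ of UCS satisfies $\lmin(A_S)>1/\kappa$.
\end{lemma}

\begin{proof}
During the run, $P$ increases from $P_\varnothing=0$, so $Q=T-P$ is never below its final value $Q_S$. Lemma \ref{lem:step} and the arithmetic-harmonic mean inequality give
\[
P_S\ge\sum_{t=0}^{\ell-1}\frac{Q_S}{m-t+Q_S}\ge\frac{\ell Q_S}{k+Q_S},
\qquad\text{that is,}\qquad
\Bigl(1-\frac{P_S}\ell\Bigr)\Bigl(1+\frac{Q_S}k\Bigr)\le1.
\]
By Lemma \ref{lem:scalar}, $\lambda_S\ge1/\kappa_k$.

The constant $\kappa$ is obtained from $\kappa_k$ by replacing $\beta=\sqrt{\ell k}$ with $\sqrt{\ell(k-1)}$, so $\kappa\ge\frac{k-1}k\kappa_k$. The term $1/T$ in \eqref{eq:level} covers this difference. Indeed, $k-1>\ell/2$ because $m>\ell$, while
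\[
\frac\alpha c=(\ell-n)\frac\alpha{\alpha+\beta}<\frac\ell2.
\]
The last inequality is clear if $n\ge\ell/2$; otherwise $k>n$, and then $\beta>\alpha$ by \eqref{eq:id}. Therefore
\[
\lmin(A_S)\ge\frac1{\kappa_k}+\frac1T=\frac{1+c/\alpha}{\kappa_k}>\frac k{(k-1)\kappa_k}\ge\frac1\kappa.\qedhere
\]
\end{proof}

\subsection{From Columns to Graphs}\label{sec:graph}

\begin{proof}[Proof of Theorems \ref{thm:ex} and \ref{thm:ucs}]
For $x\in\mathbb R^V$ let $y=\Sigma Zx$. By \eqref{eq:svd}, an edge $i$ with endpoints $v,v'$ has $w_i(x_v-x_{v'})^2=(u_i^Ty)^2$. Thus $x^TL_{H_S}x=y^TA_Sy$ and $x^TL_Gx=y^Ty$, and so
\[
\lmin(A_S)\,L_G\preceq L_{H_S}\preceq L_G.
\]
Theorem \ref{thm:ex} now follows from Lemma \ref{lem:swap} and Corollary \ref{cor:count}. The inequality in \eqref{eq:better} holds because each radicand there is smaller than its counterpart in \eqref{eq:kappa}. Theorem \ref{thm:ucs} follows from Lemmas \ref{lem:step} and \ref{lem:ucs}.
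\end{proof}

\section{Comparison with Other Proofs and Bounds}

\subsection{Comparison with the Original Analysis}

The proof in \cite{AGM} establishes an auxiliary inequality for the root of \eqref{eq:step} and converts it by partial fractions into the existence of an index. It then derives an implicit bound for the last barrier and optimizes that bound. The extremal proof needs no step equation, trace update or recurrence. Its matrix tools are the rank-one determinant formula and the monotonicity of the inverse.

A proof about UCS itself has to follow the steps of that algorithm. Section \ref{sec:ucs} keeps from \cite{AGM} the averaging of the Sherman--Morrison formula, which goes back to \cite{BSS}, as well as the form of the gain and its summation by convexity. Chebyshev's inequality is used for the corresponding estimates in \cite{KO}. What is saved is the rest: one comparison of two fractions replaces the auxiliary inequality and the partial fraction calculation, and Lemma \ref{lem:scalar} replaces the implicit bound and its optimization.

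The calculation in \cite{AGM} ends with $F(\widehat T^*)/(1+F(\widehat T^*))$. This equals $1/\kappa_k$ for $k=m-\frac{\ell-1}2$, which is slightly less than the stated $1/\kappa$. The second paragraph of the proof of Lemma \ref{lem:ucs} is needed only to close this gap.

\subsection{Further Comparisons of Column Selection Bounds}

Let $\vartheta(x)=\arcsin\sqrt{x/m}$. For $k=m-\ell$ one has $c=\cot(\vartheta(\ell)-\vartheta(n))$, and hence
\[
\frac1{\kappa_{m-\ell}}=\sin^2\bigl(\vartheta(\ell)-\vartheta(n)\bigr)
=\frac{\bigl(\sqrt{\ell(m-n)}-\sqrt{n(m-\ell)}\bigr)^2}{m^2}.
\]
This constant is not new. It follows by applying \cite[Theorem 1.7]{Rav} to the projection $U^TU$ and taking the complement of the resulting set. That is the shortest earlier route to such a sparsifier known to us. It compares the resolvents of principal submatrices with the derivative of the characteristic polynomial, proves a barrier shift from the concavity of the reciprocal potential, iterates the shift, and optimizes the starting point \cite[Sections 3 and 4]{Rav}. Lemma \ref{lem:scalar} plays the role of the last step. The single exchange in Lemma \ref{lem:swap} takes the place of the other three, and it compares two sets at the same value of $\lambda$, so no shift has to be estimated.

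Xie and Xu \cite{XX}, building on the interlacing families of \cite{MSS}, obtain the slightly larger bound $\sin^2(\vartheta(\ell+1)-\vartheta(n))$. The bound of Kozyrev and Osinsky \cite{KO} is a small refinement of $(\sqrt\ell-\sqrt{n-1})^2/m$, and it does not imply \eqref{eq:kappa} for all parameters. For example, when $\ell=2n$, $m=3n$ and $n\to\infty$, it tends to about $0.057$, whereas $1/\kappa$ tends to about $0.067$ and $1/\kappa_{m-\ell}=1/9$.

\section{Relationship to Optimal Experimental Design}

Exchanging vectors to increase $\det A_S$ is Fedorov's method for D-optimal design \cite{Fed}. Its analysis by averaging scores inside and outside $S$ is well established; see \cite{LZ,MSTX}, and \cite{OK} for column subset selection. Exchange algorithms for the least eigenvalue, guided by a shifted resolvent and analyzed by regret minimization, are due to Allen-Zhu, Li, Singh, and Wang \cite{ALSW} and to Lau and Zhou \cite{LZ}. The bracket in \eqref{eq:psi} is the standard logarithmic barrier objective for the program $\max\{\lambda:A_S\succeq\lambda I\}$.

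The step that we have not found in this literature is to apply the determinant exchange while maximizing over $S$ and $\lambda$ together. Optimality in $\lambda$ then supplies the value $T$ of the potential of \cite{BSS}, which a barrier proof must maintain by induction. Optimality in $S$ supplies the bound on $\lambda$.

\section{Conclusion}

For $n<\ell<m$, the sparsification bound of \cite{AGM} rests on the inequality $(1-P_S/\ell)(1+Q_S/k)\le1$. UCS accumulates it over $\ell$ steps, with $k$ the average number of unselected edges. A maximizer of $\Psi$ satisfies it because no exchange helps, with the smaller value $k=m-\ell$. We do not know whether $O(\ell)$ exchanges always suffice, which would give Column Exchange the same operation count as UCS.

\end{document}
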